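# Infinitely many elbows in inverse diffusion metric inference with an unknown boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the cost of an unknown reflecting boundary in estimating a diagonal entry of the inverse diffusion metric. The domain is a periodic slab of dimension $d\ge3$ whose upper face lies in a Hölder ball of order $\beta>1$. The score is smooth, and its potential on the flat slab is nonconstant on that face. For uniform observations we find the minimax rate, up to a logarithmic factor, at every $\beta>1$. The exponent is a minimum of explicit rational functions, one for each shape derivative. The minimizing order tends to infinity as $\beta\downarrow1$, so the exponent has infinitely many elbows. It crosses $1/2$ at an explicit threshold $\beta_d$, with $\beta_3=(7+\sqrt{649})/30$. When the density is also unknown, root-sample risk is impossible below this threshold at every density smoothness, and is attained above it for sufficiently smooth positive densities. The lower bounds hide a parity constraint among $k$ boundary ripples under a random affine displacement.

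## 1 Model and results

On a known smooth compact manifold, Schubr [9] showed that a diagonal entry of the inverse diffusion metric has minimax risk of order $n^{-1/2}+n^{-4s/(4s+d)}$ over positive densities of Hölder smoothness $s$. A reflecting boundary costs nothing there, and corrections of order three suffice. We show that the rate changes completely when the boundary is unknown, even if the density is constant.

Ripples of wavelength $h$ and height $h^\beta$ contribute $h^{1+k(\beta-1)}$ to the $k$th term of the shape expansion. Higher terms are smaller, but they can be hidden at longer wavelengths, because detecting them takes $k$ nearby observations. Terms of arbitrarily high order can therefore decide the rate.

Fix $d\ge3$, $\beta>1$ and $B>0$, and put $D=d-1$. Let $\mathcal G_\beta$ consist of the smooth functions $g$ on $\mathbb T^D=\mathbb R^D/\mathbb Z^D$ with $\|g-1\|_{C^\beta}\le B$ and $\|g-1\|_\infty\le1/2$. At integer orders the norm bounds derivatives in supremum norm. Set
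$$\Omega_g=\{(x,y):x\in\mathbb T^D,\ 0<y<g(x)\}.$$
For a positive weight $f$, let $P_{f,g}$ be the probability on $\Omega_g$ with density proportional to $f$. Given a smooth score $u$ on $\mathbb T^D\times\mathbb R$, define
$$F(f,g)=\max_{v\in H^1(\Omega_g)}P_{f,g}\{2(u-P_{f,g}u)v-|\nabla v|^2\}.$$
This is the functional of [9] on $\Omega_g$. The maximizer with $P_{f,g}$-mean zero is the Neumann potential $\phi_{f,g}$. The influence function is
$$\psi_{f,g}=2(u-P_{f,g}u)\phi_{f,g}-|\nabla\phi_{f,g}|^2-F(f,g).$$
We omit $f$ when it is constant. Throughout we assume that
$$\text{the potential }\phi_1\text{ of the flat slab is nonconstant on the face }y=1. \tag{1}$$
This holds for every nonconstant score depending only on $x$. Some condition is needed: if $u$ is the Laplacian of a function supported in $0<y<1/2$, then $F(g)$ is a multiple of $1/|\Omega_g|$.

For $k\ge1$ put
$$\mu_k=1+k(\beta-1),\qquad \nu_k=k\beta+(k-1)D+1+(\beta-1)\min(k,d),$$
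$$\gamma_k=\frac{\mu_k}{\beta+D}\Big(1+\frac D{\nu_k}\Big),\qquad \gamma=\min_{k\ge1}\gamma_k.$$

**Theorem 1.** *Let $d\ge3$ and $\beta>1$, and assume (1). For $n$ independent uniform observations on $\Omega_g$ and all large $n$,*
$$c\,n^{-\gamma}\le\inf_{\widehat F}\sup_{g\in\mathcal G_\beta}\big(\mathbb E_g|\widehat F-F(g)|^2\big)^{1/2}\le Cn^{-\gamma}(\log n)^C.$$

**Theorem 2.** *For $d\ge3$ the exponent $\gamma$ is continuous and strictly increasing in $\beta>1$. It is piecewise rational with infinitely many pieces. As $\beta\downarrow1$ it tends to $1/d$, and every minimizing index tends to infinity. It equals $1/2$ exactly at*
$$\beta_3=\frac{7+\sqrt{649}}{30},\qquad \beta_d=\frac{14-3d+\sqrt{57d^2-36d+4}}{24}\quad(d\ge4).$$

For example, $\beta_8=2$, and a $C^2$ bound on the boundary does not give root-sample risk when $d\ge9$. Section 7 shows that $\beta_d$ remains the threshold for an unknown, sufficiently smooth density. We do not treat $d=2$, and the logarithmic gap remains at $\beta=\beta_d$.

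The exponent $\gamma_1=(\beta+D/2)/(\beta+D)$ is classical for volume and linear functionals of a support [2, 3, 6]. For planar frontiers with $\beta\le1$, Reiß and Wahl [7] obtain it for nonlinear functionals $\int\Phi(g)$ as well, with no elbow. Our one-variable estimator is a version of theirs, and their Remark 2.2 points to mixed partial derivatives for multiple integrals. The larger variance reduction needed here comes from confining those derivatives to the thin set of jointly possible heights. Truncating higher-order corrections block by block goes back to [8], and mixed frequency blocks are also retained in [9]. Chaubet and Divol [1] obtain the single elbow $s=d/4$ for weighted Laplace eigenvalues on a known closed manifold, and ask about boundaries and unknown geometry. Our lower bounds use the standard method of two fuzzy hypotheses [10, §2.7.4].

## 2 Shape expansion

We write $\lesssim$ for an inequality up to a constant, and $\lessapprox$ when a power of $\log n$ is also allowed. For $I\subset[k]=\{1,\dots,k\}$, the operator $\partial_I$ differentiates once in each variable indexed by $I$. Fix $0<\alpha<\min(\beta-1,1)$ and an integer $L$ with $(L+1)(\beta-1)\ge\beta+D$. Weights $p$ are functions on $\mathbb T^D\times[0,2]$ with a fixed positive lower bound and a fixed $C^{L+2}$ bound.

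We flatten the domain, as is customary for boundary perturbation series [5]. Let $Q=\mathbb T^D\times[0,1]$, and parametrize $\Omega_g$ by $(x,Y(x,y))$, where $Y(x,0)=0$, $Y(x,1)=g(x)$ and $Y_y>0$. Put
$$\mathbf A=p(x,Y)\begin{pmatrix}Y_yI&-\nabla_xY\\-\nabla_xY^\top&(1+|\nabla_xY|^2)/Y_y\end{pmatrix},\qquad b=p(x,Y)Y_y\{u(x,Y)-P_{p,g}u\}.$$
Let $A=-\operatorname{div}(\mathbf A\nabla)$ act variationally on mean-zero $H^1(Q)$. For every such $Y$,
$$F(p,g)=Z^{-1}\langle b,v\rangle,\qquad v=A^{-1}b,\qquad Z=\int_Qp(x,Y)Y_y. \tag{2}$$
Taking $Y=yg(x)$ shows that $F(p,\cdot)$ has $L+1$ Fréchet derivatives in the $C^1$ norm, uniformly bounded on $\mathcal G_\beta$. We denote them by $F^{(k)}$. For constant $p$ all orders exist.

For data $\mathbf G=(G,G_0)$ let $\mathcal S\mathbf G=(\nabla w,w)$, where $w$ has mean zero and
$$\int\mathbf A\nabla w\cdot\nabla\varphi=\int (G\cdot\nabla\varphi+G_0\varphi)$$
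for all mean-zero $\varphi$. The operator $\mathcal S$ is symmetric and bounded on $L^2$. For $Y=yg$ the coefficients are uniformly elliptic and uniformly $C^\alpha$. The Schauder estimates for the conormal problem [4, Ch. 5] give $\|\mathcal S\mathbf G\|_{C^\alpha}\lesssim\|\mathbf G\|_{C^\alpha}$. On a small relative ball $Q_R$ centered at $z\in Q$, they give
$$|\mathcal S\mathbf G(z)|\lesssim R^{-d/2}\|\mathcal S\mathbf G\|_{L^2(Q_R)}+\|\mathbf G\|_{L^\infty(Q_R)}+R^\alpha[\mathbf G]_{\alpha,Q_R}+\|\mathbf G\|_1. \tag{3}$$
The last term accounts for the mean of $G_0$. In particular $v$ is bounded in $C^{1,\alpha}$. By interpolation, uniform convergence of $g$ within $\mathcal G_\beta$ implies $C^1$ convergence of $v$.

Stationarity of the maximizer gives Hadamard's formula
$$F^{(1)}(g)[\zeta]=|\Omega_g|^{-1}\int\psi_g(x,g(x))\zeta(x)\,dx.\tag{4}$$
Hence $|F(g)-F(g')|\lesssim\|g-g'\|_1$ on the convex set $\mathcal G_\beta$.

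We also need, for small $\rho$,
$$|\mathcal S\mathbf G(z)|\lesssim\int_Q\frac{|\mathbf G(z')|}{(\rho+|z-z'|)^d}\,dz'+\rho^\alpha\|\mathbf G\|_{C^\alpha}. \tag{5}$$
Between two balls of radius $R$ with disjoint doubles, (3) bounds the $L^2\to L^\infty$ norm of $\mathcal S$ by $CR^{-d/2}$. Symmetry gives the same $L^1\to L^2$ bound. A second use of (3) bounds the value at the center of one ball by $CR^{-d}$ times the $L^1$ norm of data in the other. A partition of unity therefore handles the data at distance more than $\rho$ from $z$. For the remaining data use (3) with $R=\rho$, and bound their supremum by their average plus $C\rho^\alpha[\mathbf G]_\alpha$. This proves (5).

A *site* is a point $z_i\in Q$ with a radius $0<r_i\le1$. For a set $I$ of boundedly many sites define
$$\delta_{ij}=|z_i-z_j|+r_i+r_j,\qquad \mathcal T_I=\sum_\tau\prod_{ij\in\tau}\delta_{ij}^{-d}.$$
As in cluster expansions, the sum runs over spanning trees of $I$. It equals one if $|I|\le1$. We have $\mathcal T_I\gtrsim1$ and
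$$\mathcal T_I\mathcal T_J\lesssim\mathcal T_{I\cup J}\quad(|I\cap J|\le1),\qquad \mathcal T_{I\cup\{j\}}\lesssim\mathcal T_I\sum_{i\in I}\delta_{ij}^{-d}\quad(j\notin I\ne\emptyset). \tag{6}$$
For the first bound, join the two trees. For the second, let $i$ be the tree neighbor of $j$ with smallest $\delta_{ij}$. Reattach every other neighbor $l$ to $i$, using $\delta_{il}\le2\delta_{jl}$.

**Lemma 1.** *Let $k\le L$ and $n^{-C}\le r_i\le1$. Suppose that $\zeta_i$ is the periodization of $r_i^{-D}\kappa_i((\cdot-x_i)/r_i)$, for fixed Schwartz functions $\kappa_i$. With sites $z_i=(x_i,1)$, uniformly for $g\in\mathcal G_\beta$,*
$$|F^{(k)}(p,g)[\zeta_1,\dots,\zeta_k]|\lessapprox\mathcal T_{[k]}.$$

*Proof.* Take a smooth cutoff $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. In (2) use
$$Y=yg(x)+\sum_i\xi_iV_i,\qquad V_i=\zeta_i(x)\chi((1-y)/r_i).$$
The required derivative is $\partial_{[k]}F$ at $\xi=0$. Regard a variable point $z$ as a site of radius $\rho=n^{-C'}\le\min r_i$. Call a function of $(\xi,z)$ *controlled* if each derivative $\partial_I$ at $\xi=0$ is $\lessapprox\mathcal T_{I\cup\{z\}}$ in absolute value.

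Since $|V_i|+|\nabla V_i|\lesssim\delta_{iz}^{-d}$, both $Y$ and $\nabla Y$ are controlled. The first bound in (6) shows that products and smooth functions of controlled quantities are controlled. The second gives
$$\int_Q\mathcal T_{I\cup\{z\}}\,dz\lesssim\log(1/\rho)\,\mathcal T_I, \tag{7}$$
so their integrals are controlled too. Thus $\mathbf A$, $b$ and $Z$ are controlled.

The derivative $\partial_Iv$ solves the conormal problem with data
$$G=-\sum_{\emptyset\ne J\subset I}\partial_J\mathbf A\,\nabla\partial_{I\setminus J}v,\qquad G_0=\partial_Ib.$$
By induction and the global Schauder estimate, their $C^\alpha$ norms are at most a fixed power of $n$. Choose $C'$ so that the last term of (5) is at most one. Inductively the data at $z'$ are $\lessapprox\mathcal T_{I\cup\{z'\}}$. The integral in (5) is then $\lessapprox\int\mathcal T_{I\cup\{z,z'\}}dz'\lessapprox\mathcal T_{I\cup\{z\}}$. Hence $v$ and $\nabla v$ are controlled. Apply (7) to $\int bv$ and $Z$, and (6) to the derivatives of their quotient. ∎

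Suppose that $r_1\le\dots\le r_k$ and that all sites lie on the upper face. For nonempty $J=\{j_1<\dots<j_m\}$,
$$\int\mathcal T_{[k]}\,dx_{J^c}\lesssim\mathcal T_J\prod_{l=2}^mr_{j_l}\prod_{i=2}^kr_i^{-1}. \tag{8}$$
Indeed, by (6), integration of $x_i$ over $\mathbb T^D$ costs $Cr_i^{-1}$. If $1\notin J$, integrate $x_1$ last, at cost $Cr_{j_1}^{-1}$.

## 3 Correction kernels on the set of possible heights

Put $H=(\log n/n)^{1/(\beta+D)}$ and $\Delta=C_1H^\beta$, with $C_1$ large. The error of the boundary pilot will belong to
$$\mathcal E=\{\eta:\|\eta\|_{C^\beta}\le2B,\ \|\eta\|_\infty\le\Delta\}.$$
Interpolation gives $\|\nabla\eta\|_\infty\lesssim H^{\beta-1}$ on $\mathcal E$. For distinct $x_1,\dots,x_k$, let $S_x$ be the closure of $\{(\eta(x_1),\dots,\eta(x_k)):\eta\in\mathcal E\}$. This is a symmetric convex body, and its projection on the coordinates in $J$ is $S_{x_J}$. A correction kernel has to reproduce the product of the heights only on $S_x$.

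**Lemma 2.** *Let $S\subset[-1,1]^k$ be a symmetric convex body with coordinate projections $S_J$. There is a smooth bounded function $K$, equal to $a_1\cdots a_k$ on $S$, such that*
$$|\partial_JK(a)|\le C_k\mathbf 1\{a_J\in C_kS_J\}\qquad(a\in\mathbb R^k,\ \emptyset\ne J\subset[k]).$$
*The constant depends only on $k$.*

*Proof.* By John's theorem, choose a centered ellipsoid with $S\subset E\subset2\sqrt k\,S$. Taking the first suitable rational ellipsoid makes the construction measurable in later use. The polar of the projection $E_I$ is the section $B_I=E^\circ\cap\mathbb R^I$. Put
$$L_{I,i}=\max_{\xi\in B_I}|\xi_i|,\qquad L_I=\prod_{i\in I}L_{I,i}.$$
Since $E^\circ$ contains a ball of fixed radius, $L_{I,i}\gtrsim1$. These numbers increase with $I$. We claim that there are polynomials of degree at most $k$ with
$$a_1\cdots a_k=\sum_{I\subset[k]}P_I(a_I),\qquad \sum_IL_I\sup_{E_I}|P_I|\lesssim1. \tag{9}$$

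Pair polynomials of degree at most $k$ by $\langle q,P\rangle=q(\partial)P(0)$. In the variables $I$, the dual of the supremum norm on $E_I$ is comparable to the supremum norm on $B_I$. The constants depend only on $k$, by a linear change of variables. By finite-dimensional duality, (9) follows if the inequalities
$$\sup_{B_J}|q|\lesssim L_J\qquad(J\subset[k]) \tag{10}$$
force the coefficient of $\xi_1\cdots\xi_k$ in $q$ to be bounded.

Process the subsets $I$ in order of cardinality. Suppose that the current polynomial satisfies (10) and vanishes on all earlier coordinate subspaces. Its restriction to $\mathbb R^I$ is then $q'\prod_{i\in I}\xi_i$. On an ellipsoid, the supremum norm of a product of polynomials of bounded degree is comparable to the product of their norms, by compactness after mapping to the unit ball. Thus $\sup_{B_I}|q'|\lesssim1$. Extend $q'$ through the projection onto $\mathbb R^I$ that is orthogonal for the inner product defining $E^\circ$. The extension is bounded on $E^\circ$.

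Subtract $q'\prod_{i\in I}\xi_i$. It vanishes on $\mathbb R^J$ unless $J\supset I$, and in that case it is $O(L_J)$ on $B_J$. The induction therefore continues until the polynomial is zero. Every subtracted term is bounded on the fixed ball inside $E^\circ$. The original $q$ thus has bounded coefficients, proving (9).

Set $K=\sum_IP_I\chi_I$. Here $\chi_\emptyset=1$, and $\chi_I(a_I)$ is a fixed radial cutoff in the norm of $E_I$, equal to one on $E_I$ and zero outside $2E_I$. In that norm the $i$th coordinate vector has length $L_{I,i}$. Hence, for $J\subset I$,
$$|\partial_J(P_I\chi_I)|\lesssim L_I^{-1}\prod_{i\in J}L_{I,i}\lesssim1.$$
This derivative vanishes unless $J\subset I$ and $a_J\in2E_J$. ∎

Rescaling gives functions $K_x$ equal to $\prod a_i$ on $S_x$, with
$$|\partial_JK_x(a)|\lesssim\Delta^{k-|J|}\mathbf 1\{a_J\in CS_{x_J}\}. \tag{11}$$
To measure these supports, put $\omega_i=1$ for $2\le i\le d$ and $\omega_i=\beta$ for $i>d$.

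**Lemma 3.** *Assume $\beta\le2$ or $k\le d$. Let $r_i=t_iH$, where $n^{-C}\le t_1\le\dots\le t_k\le1$ are powers of two. Then*
$$\int|S_x|\,\mathcal T_{[k]}^2\,dx\lessapprox H^{k\beta}\prod_{i=2}^kr_i^{-D-2}t_i^{\omega_i}.$$

*Proof.* Fix a spanning tree and dyadic multiples $\lambda_e$ of $H$, and restrict to $\lambda_e/2<\delta_e\le\lambda_e$ on its edges. There are $\lessapprox1$ choices. The corresponding configurations have measure $O(\prod\lambda_e^D)$.

Put $\tilde\lambda_e=\min(\lambda_e/H,1)$. For $e=ij$, the normalized increments
$$\frac{\eta(x_i)-\eta(x_j)}{H^\beta\tilde\lambda_e},\qquad\eta\in\mathcal E,$$
fill a uniformly bounded symmetric convex set $\Theta\subset\mathbb R^{k-1}$. Using $\eta(x_1)$ and the increments as coordinates gives $|S_x|\lesssim H^{k\beta}|\Theta|\prod\tilde\lambda_e$. The contribution to the integral is therefore at most
$$CH^{k\beta-(D+2)(k-1)}\sup|\Theta|\prod_e\tilde\lambda_e^{-d}. \tag{12}$$

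For $R=1/2,1/4,\dots$, let $j(R)=\#\{i:t_i\le R\}$. The edges with $\tilde\lambda_e\le R$ form a forest on these $j(R)$ vertices. If it has $c(R)$ components, it has $j(R)-c(R)$ edges.

Suppose $\beta\le2$. On each component, the normalized increments are within $O(R^{\beta-1})$ of linear functions of the gradient of $\eta$ at one point. Thus $\Theta$ lies within $O(R^{\beta-1})$ of a subspace of codimension at least $(j-c-Dc)_+=(j-dc)_+$. At least that many semiaxes of its John ellipsoid are $O(R^{\beta-1})$. Multiplying the semiaxes gives
$$|\Theta|\prod_e\tilde\lambda_e^{-d}\lesssim\prod_R2^{\,d(j-c)-(\beta-1)(j-dc)_+}.$$
For $k\le d$ this holds at every $\beta$, since the positive parts vanish. In both cases, when $j\ge1$, the exponent is largest at $c=1$. The product is therefore at most $\prod_{i\ge2}t_i^{-d}\prod_{i>d}t_i^{\beta-1}$. Insert this in (12). ∎

## 4 Corrections of every order and the upper bound

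We prove a slightly more general bound, for use in Section 7. Suppose that $p$ is a known weight and that the sampling density $f$ on $\Omega_g$ satisfies
$$\|f-p\|_{L^\infty(\Omega_g)}\lesssim H^{D/2}. \tag{13}$$
We construct an estimator of $F(p,g)$ with root mean squared error $\lessapprox n^{-\gamma}$. Split the sample into a fixed number of groups of size $N\asymp n$. The final estimate is clipped to a bounded interval containing the range of $F$. Since $\gamma<1$, events of probability $O(n^{-2})$ are negligible.

For Theorem 1, take $p$ to be twice the fraction of a separate group with $y<1/2$, clipped to $[2/3,2]$. Hoeffding's inequality gives (13) outside a negligible event, and $F(p,g)=F(g)$.

Call $g'$ *compatible* with the pilot group if all its points lie below $g'+H^\beta$ and, over each cube of a grid of mesh comparable to $H$, some point lies above $g'-C_0H^\beta$. The density is bounded below. For large $C_0$, a union bound shows that outside a negligible event every $g'$ within $H^\beta$ of $g$ is compatible. Let $\hat g$ be the first compatible element of a countable uniformly dense subset of $\mathcal G_\beta$, and put $\eta=g-\hat g$. Each cube has a point with $\eta\ge-C_0H^\beta$ and a point with $\eta\le(C_0+1)H^\beta$. Therefore
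$$\|\eta\|_\infty\lesssim H^\beta+H\|\nabla\eta\|_\infty\lesssim H^\beta+H\|\eta\|_\infty^{1-1/\beta},$$
and $\eta\in\mathcal E$ for large $C_1$. Condition on this pilot.

Expand $F(p,\hat g+\eta)$ through order $L$. The remainder is $O(H^{(L+1)(\beta-1)})=O(\log n/n)$. Take an even Schwartz function $\Phi$ whose Fourier transform has compact support and equals one near zero. Let $\Phi_r$ be its periodized dilate of unit mass. Put $\kappa_H=\Phi_H$ and $\kappa_r=\Phi_r-\Phi_{2r}$ for $r=H/2,H/4,\dots$. Keeping only $r\ge n^{-1/(\beta-1)}$ in $\eta=\sum_r\kappa_r*\eta$ makes a $C^1$ error $O(1/n)$.

It remains to estimate $\lessapprox1$ blocks of the form
$$\theta=F^{(k)}(p,\hat g)[\kappa_{r_1}*\eta,\dots,\kappa_{r_k}*\eta]=\int T(x)\prod_i\eta(x_i)\,dx,\qquad r_1\le\dots\le r_k.$$
The kernel $T$ is known, and $|T|\lessapprox\mathcal T_{[k]}$ by Lemma 1. Write $r_i=t_iH$. In a slot with $r_i<H$ we may replace $\eta$ by $\eta-\Phi_{Cr_i}*\eta$ without changing $\theta$. Every input then has supremum norm $O(r_i^\beta)$. By (8), omitting the block costs
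$$|\theta|\lessapprox\mathsf b:=\prod_{i=1}^kr_i^\beta\prod_{i=2}^kr_i^{-1}=H^{\mu_k}t_1\prod_{i=1}^kt_i^{\beta-1}. \tag{14}$$
If $\beta>2$ and $k>d$, then $\mu_k\ge\beta+D/2$ and we omit the block. Otherwise Lemma 3 applies.

For a function $G(x,a)$ put $\Lambda G=\int G(x,\eta(x))\,dx$. From the $i$th of $k$ new groups form
$$\widehat\Lambda_iG=\int G(x,-\Delta)\,dx+\frac1N\sum_l\frac{\partial_aG(X_l,Y_l-\hat g(X_l))}{p(X_l,Y_l)}\mathbf 1\{|Y_l-\hat g(X_l)|\le\Delta\}.$$
When $f=p$ this is unbiased, by the fundamental theorem of calculus. Its error depends only on $\partial_aG$. Bounding the bias by (13) and Cauchy–Schwarz gives
$$\mathbb E|(\widehat\Lambda_i-\Lambda)G|^2\lesssim(n^{-1}+H^D\Delta)\|\partial_aG\|_2^2\lesssim H^{\beta+D}\|\partial_aG\|_2^2. \tag{15}$$
Define
$$\hat\theta=(\widehat\Lambda_1\otimes\dots\otimes\widehat\Lambda_k)\{T(x)K_x(a)\}.$$

Expand each factor as $\Lambda+(\widehat\Lambda_i-\Lambda)$. The term with no error factor is $\theta$, because $\eta\in\mathcal E$. Consider the term with error factors in $J=\{j_1<\dots<j_m\}$. By independence, (15) can be applied in one slot at a time. With (11), its second moment is at most
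$$CH^{(\beta+D)m+2\beta(k-m)}\int|S_{x_J}|\Big(\int|T|\,dx_{J^c}\Big)^2dx_J.$$
Equation (8) and Lemma 3 bound this, up to logarithms, by
$$H^{2k\beta+D}\prod_{i=2}^kr_i^{-2}\prod_{l=2}^mt_{j_l}^{\omega_l-D}.$$
Here $\omega_l\le2\le D$ and $t_l\le t_{j_l}\le1$, so the largest bound occurs at $J=[k]$. Thus
$$\mathbb E|\hat\theta-\theta|^2\lessapprox\sigma^2:=\mathsf b^2H^D\prod_{i=1}^kt_i^{-2\beta}\prod_{i=2}^kt_i^{\omega_i-D}. \tag{16}$$

Estimate the block when $\sigma<\mathsf b$, and omit it otherwise. Write $t_i=H^{\ell_i+\dots+\ell_k}$ with $\ell_j\ge0$. Since $\nu_j=2j\beta+\sum_{i=2}^j(D-\omega_i)$, equations (14) and (16) show that $\min(\mathsf b,\sigma)$ is $H$ to the power
$$\mu_k+\sum_j\ell_j\mu_j+\tfrac12\Big(D-\sum_j\ell_j\nu_j\Big)_+.$$
Let $j_*\le k$ minimize $\mu_j/\nu_j$. As $\mu_1/\nu_1=1/2$, this power is at least
$$\mu_k+D\mu_{j_*}/\nu_{j_*}\ge(\beta+D)\gamma_{j_*}\ge(\beta+D)\gamma.$$
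Summing the blocks proves the upper bound.

## 5 Lower bounds from parity constraints

We first show that no shape derivative degenerates at small scales. For a bump $\zeta$, write $\zeta^{x,h}=h\zeta((\cdot-x)/h)$.

**Lemma 4.** *For each $k\ge2$ there are a cube $U\subset\mathbb T^D$ and mean-zero functions $\zeta_1,\dots,\zeta_k\in C_c^\infty((0,1)^D)$ with disjoint supports and the following properties. Any points chosen one from each of the first $\min(k,d)$ supports are affinely independent. For $x\in U$ and $g\in\mathcal G_\beta$, with $h$ and $\|g-1\|_\infty$ sufficiently small,*
$$F^{(k)}(g)[\zeta_1^{x,h},\dots,\zeta_k^{x,h}]\ge ch^d. \tag{17}$$

*Proof.* By (1), choose $x_*$ with $e=\nabla\phi_1(x_*,1)\ne0$. The Neumann condition makes $e$ horizontal. Take any mean-zero bumps with disjoint supports. In (2) use $p=1$ and
$$Y=yg+\sum_l\xi_lV_l,\qquad V_l=\zeta_l^{x,h}\chi((1-y)/h).$$
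The volume $Z$ does not depend on $\xi$. With $v$ the solution at $\xi=0$ and $r_\xi=b_\xi-A_\xi v$, completing the square as in [9, (2)] gives
$$ZF=2\langle b_\xi,v\rangle-\langle A_\xi v,v\rangle+\langle r_\xi,A_\xi^{-1}r_\xi\rangle.$$

The matrices $\mathbf B_l=\partial_l\mathbf A$ are bounded and have disjoint supports of volume $O(h^d)$. Mixed derivatives of $\mathbf A$ vanish. Every $\partial_Ib$ with $I\ne\emptyset$ is $O(1)$ on these supports and $O(h^d)$ elsewhere. By Sobolev embedding its norm in the dual of $H^1$ is $O(h^{d/2+1})$. For $|I|\ge2$ its $L^1$ norm is $O(h^{2d})$. Since $r_0=0$, differentiating the inverse yields
$$Z\,\partial_{[k]}F=(-1)^k\sum_\pi\big\langle\mathbf B_{\pi_1}\nabla v,\ \Pi\mathbf B_{\pi_2}\cdots\Pi\mathbf B_{\pi_k}\nabla v\big\rangle+O(h^{d+1}). \tag{18}$$
The sum is over permutations, and $\Pi=\nabla A^{-1}\nabla^*$.

As $g\to1$, the operator $\Pi$ converges in $L^2$ operator norm and the $\mathbf B_l$ converge uniformly. Thus, as $(g,x,h)\to(1,x_*,0)$, we may replace them by their flat versions and $\nabla v$ by $e$, with error $o(h^d)$. Between distinct supports the flat $\Pi$ has kernel $\nabla_z\nabla_{z'}N(z,z')$, where $N$ is the Neumann function of the slab. By reflection, $N$ is locally the half-space Neumann function plus a smooth function. The smooth part contributes $O(h^{2d})$. On the face, the half-space function is a positive multiple of $|x-x'|^{2-d}$.

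In the flat case, $\mathbf B_l\nabla w\cdot\nabla w'=\nabla V_l\cdot W$, where
$$W=(\nabla w\cdot\nabla w')e_d-w_y\nabla w'-w'_y\nabla w.$$
If $w,w'$ are harmonic near the support of $V_l$, then $\operatorname{div}W=0$. If they also satisfy the Neumann condition, integration by parts gives Rellich's identity
$$\int\mathbf B_l\nabla w\cdot\nabla w'=\int_{y=1}\zeta_l^{x,h}\,\nabla_xw\cdot\nabla_xw'.$$
Apply it in each variable of (18). We find that $h^{-d}\partial_{[k]}F$ converges to a nonzero constant times $\int\Gamma(x_1,\dots,x_k)\prod\zeta_l(x_l)$, where
$$\Gamma=\sum_\pi e\cdot M(x_{\pi_1}-x_{\pi_2})\cdots M(x_{\pi_{k-1}}-x_{\pi_k})e,\qquad M(x)=\nabla_x^2|x|^{2-d}.$$

For $x$ parallel to $e$, we have $M(x)e=(d-1)(d-2)|x|^{-d}e$. Hence $\Gamma>0$ at distinct points on a line parallel to $e$. Now differentiate $\Gamma$ once in the first coordinate of each $x_l$. The result cannot vanish identically. Otherwise, take points on distinct lines parallel to the first axis and integrate each to infinity in turn. The decay of $M$ and its derivatives would give $\Gamma=0$ on this set of configurations, which is dense because $D\ge2$.

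Choose a configuration in general position where the mixed derivative is nonzero. By homogeneity and translation we may place it in the unit cube. Let the $\zeta_l$ be the first-coordinate derivatives of nonnegative bumps concentrated near its points. The limit is then nonzero, and changing the sign of $\zeta_1$ if necessary makes it positive. Take $U$ small around $x_*$. ∎

Fix an index $k$ minimizing $\gamma_k$. If $k\ge2$, put $g_0=1$. If $k=1$, Lemma 4 at order two shows that $F$ is nonconstant in every $C^\beta$ neighborhood of $1$. Choose a smooth $g_0$, as close to $1$ as desired, with $F^{(1)}(g_0)\ne0$. By (4) and continuity, (17) holds near $g_0$ on a suitable cube $U$, with a single bump of constant sign.

In this section define $H$ by $nH^{\beta+D}=\lambda$, for a constant $\lambda\le1$ to be chosen, and put $h=tH$ with $t\to0$. Place $\asymp H^{-D}$ disjoint coarse cubes of side $H$ in $U$. Give each coordinates $\tilde x\in[0,1]^D$. In its central half place $\asymp t^{-D}$ disjoint fine cubes of side $t$, with corners $\tilde x_j$. Let $\chi_0\ge0$ be a cutoff supported inside the unit cube and equal to one on the central half. In each coarse cube set
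$$g=g_0+\epsilon H^\beta\Big\{m_a(\tilde x)+t^\beta\sum_{j,l}\xi_{jl}\,\zeta_l\Big(\frac{\tilde x-\tilde x_j}t\Big)\Big\},\qquad m_a(\tilde x)=\chi_0(\tilde x)\Big(a_0+\sum_{i=1}^Da_i\tilde x_i\Big).$$
Elsewhere put $g=g_0$. For small fixed $\epsilon$, this lies in $\mathcal G_\beta$ whenever $a\in[0,1]^d$ and $|\xi_{jl}|\le1$.

Define two priors, labelled $+$ and $-$. Under both, each $a$ has density $\varpi(a)=\prod_i2(1-a_i)$. In each fine cube, the signs are uniform on $\{-1,1\}^k$ subject to $\prod_l\xi_{jl}=\pm1$. All these vectors are independent.

Change the parity of one fine cube at a time, with the other variables fixed. Each change raises the mean of $F$ by $2^{1-k}\int_{[-1,1]^k}\partial_{[k]}F\,d\xi_j$. By (17) this is at least $ch^{d+k(\beta-1)}$. There are $\asymp h^{-D}$ fine cubes. On the other hand, resampling one coarse cube changes $F$ by $O(H^{\beta+D})$, by (4). The Efron–Stein inequality therefore gives the second of the bounds
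$$\mathbb E_+F-\mathbb E_-F\ge ch^{\mu_k},\qquad \operatorname{Var}_\pm F\le CH^{2\beta+D}. \tag{19}$$

To compare the mixtures, observe a Poisson process of intensity $4n$ on $\Omega_g$. With probability tending to one uniformly, it supplies $n$ uniform observations. Over a coarse cube, consider the layer $|y-g_0|\le CH^\beta$. The layers are independent under each mixture, and the process outside them has a fixed law. As reference law in a layer use the Poisson process on the whole layer, whose mean count is $O(\lambda)$.

For a given configuration, let $w_\pm(a)$ be the probability, over the signs, that all its points lie below $g$. The mixture densities are
$$q_\pm=\int\varpi(a)e^{\tau_\pm(a)}w_\pm(a)\,da,$$
where $0\le\tau_\pm\le C$ is the reference mass above the graph. For $k\ge2$ the bumps have mean zero, so $\tau_+=\tau_-$.

Call $a$ *exceptional* if, in some fine cube, each of the $k$ bump supports lies under a point whose rescaled height is within $Ct^\beta$ of $m_a$. Let $\mathcal A$ be the set of exceptional $a$. Outside $\mathcal A$, the event that all points lie below $g$ involves at most $k-1$ signs from each fine cube. These signs have the same law under both priors, so $w_+(a)=w_-(a)$.

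The function $w=w_++w_-\le2$ is nondecreasing in each $a_i$. Integrating over $a'\ge a$ gives
$$q_++q_-\ge w(a)\prod_i(1-a_i)^2\gtrsim w(a)^2\varpi(a)^2.$$
For $k\ge2$ it follows that
$$|q_+-q_-|\lesssim\int_{\mathcal A}\varpi w\lesssim|\mathcal A|\sqrt{q_++q_-}. \tag{20}$$

The set $\mathcal A$ is a union of sets indexed by ordered $k$-tuples of points. A tuple in the required position fixes one value of the affine function $m_a$ to within $Ct^\beta$. By affine independence, it also fixes $\min(k,d)-1$ uniformly independent slopes to within $Ct^{\beta-1}$. Its set therefore has volume at most
$$Ct^{1+(\beta-1)\min(k,d)}.$$
For fixed $a$, a tuple of independent uniform points of the layer makes $a$ exceptional with probability at most $Ct^{-D}t^{k(D+\beta)}$. This bounds the expected volume of its set. Given $m$ reference points, Cauchy–Schwarz and the product of these two bounds yield
$$\mathbb E(|\mathcal A|^2\mid m)\lesssim m^{2k}t^{\nu_k}.$$

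Since $\mathbb Em^{2k}\lesssim\lambda$, (20) bounds the squared Hellinger distance in one layer by $C\lambda t^{\nu_k}$. For $k=1$, the difference $\tau_+-\tau_-=O(\lambda t^\beta)$ adds $O(\lambda^2t^{2\beta})$, which obeys the same bound. Summing over layers, the squared Hellinger distance between the mixtures is at most
$$C\lambda H^{-D}t^{\nu_k}. \tag{21}$$

Choose $t^{\nu_k}=K_0H^D$. The constants in (19) and (21) do not depend on $K_0$ or $\lambda$. Since $\gamma_k\le\gamma_1$,
$$h^{\mu_k}=K_0^{\mu_k/\nu_k}H^{(\beta+D)\gamma_k}\ge K_0^{\mu_k/\nu_k}H^{\beta+D/2}.$$
Take $K_0$ large. By (19) and Chebyshev's inequality, each prior then puts mass at least $9/10$ within a quarter of the mean gap from its own mean. Next take $\lambda$ so small that (21) makes the total variation distance at most $1/4$. The test comparing an estimator with the midpoint of the two means has total error at least $3/4-o(1)$. The estimator therefore errs by a quarter of the gap with probability bounded below, under one of the priors. The gap is at least $cn^{-\gamma}$, which completes the proof of Theorem 1.

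## 6 Elbows and the root-sample threshold

As a function of $\beta$, $\nu_k$ is affine with nonnegative intercept, so $\nu_k'/\nu_k\le1/\beta$. Also $\mu_k'/\mu_k\ge1/\beta$ and $\nu_k>\beta$. Hence
$$(\log\gamma_k)'\ge\frac D{\beta(\beta+D)}-\frac D{\beta(\nu_k+D)}>0.$$
Only finitely many indices compete on a compact subinterval of $(1,\infty)$. Thus $\gamma$ is continuous, strictly increasing and piecewise rational.

As $\beta\downarrow1$,
$$\gamma_k\downarrow\frac1d\Big(1+\frac D{kd-D+1}\Big).$$
These limits exceed $1/d$ and tend to it as $k\to\infty$. So $\gamma\to1/d$, and each fixed index eventually ceases to minimize. There are therefore infinitely many pieces.

To locate the threshold, define $\bar\gamma_k$ using $\bar\nu_k=2k\beta+(k-1)(d-2)$ in place of $\nu_k$. Then $\gamma_k\ge\bar\gamma_k$, with equality for $k\le d$. The identity $\mu_k\bar\nu_{k+1}-\mu_{k+1}\bar\nu_k=\beta d$ gives
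$$\bar\gamma_{k+1}\ge\bar\gamma_k\quad\Longleftrightarrow\quad(1-1/\beta)\bar\nu_k\bar\nu_{k+1}\ge d(d-1). \tag{22}$$
The product in this criterion increases with both $k$ and $\beta$.

For $d=3$, the equation $\gamma_3=1/2$ is $15\beta^2-7\beta-10=0$, with root $\beta_3\approx1.0825$. There the product in (22) is less than $4$ for $k=2$ and greater than $7$ for $k=3$. Thus the minimizing index is three.

For $d\ge4$, the equation $\gamma_2=1/2$ is
$$12\beta^2+(3d-14)\beta-(d^2+d-4)=0,$$
with positive root $\beta_d$. Since $\gamma_1>1/2$, it suffices to check (22) for $k=2$ at some $\beta\le\beta_d$. For $d=4$, take $\beta=6/5$. For $d\ge5$, take $\beta=(d+3)/6$. The quadratic there equals $(d-d^2)/6<0$, and (22) reduces to $12d^2-56d+24\ge0$. This proves Theorem 2.

## 7 Unknown density and unknown boundary

Fix $0<m<1<M$ and $B'>1$. Let $\mathcal M_{s,\beta}$ consist of the pairs $(f,g)$ with $g\in\mathcal G_\beta$ and $f$ defined on $\mathbb T^D\times[0,2]$, subject to
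$$m\le f\le M,\qquad\|f\|_{C^s}\le B',\qquad\int_{\Omega_g}f=1.$$
Let $\mathcal R_n(s,\beta)$ be the minimax root mean squared error for $F(f,g)$ from $n$ independent draws from $P_{f,g}$.

**Theorem 3.** *Let $d\ge3$ and $\beta>1$, and assume (1). For every $s>0$ and all large $n$,*
$$\mathcal R_n(s,\beta)\ge c(n^{-1/2}+n^{-\gamma}).$$
*There is a finite $s_0(d,\beta)$ such that, for $s\ge s_0$,*
$$\mathcal R_n(s,\beta)\le C\{n^{-1/2}+n^{-\gamma}(\log n)^C\}.$$
*In particular, root-sample risk fails for every $s$ when $\beta<\beta_d$, and holds for $s\ge s_0$ when $\beta>\beta_d$.*

The boundaries in Section 5 can be taken arbitrarily close to $1$, so their uniform densities belong to the model. This gives the term $n^{-\gamma}$. For the parametric term we use the two-point argument of [9, §5]. Keep $g=1$ and compare $f=1$ with $1+\epsilon n^{-1/2}\psi_1$, extended smoothly. The influence function has mean zero and is negative at a zero of $\phi_1$. The parameter gap is therefore of order $n^{-1/2}$, while the product chi-square distance is small with $\epsilon$.

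For the upper bound, return to $H$, $\Delta$ and the boundary pilot $\hat g$ of Section 4. Its construction used only a lower bound on $f$. Put $h_0=(\log n/n)^{1/(2s+d)}$ and $\varepsilon_n=h_0^s$. For large $s$ we have $h_0\gg\Delta$.

On a new group, use a smooth kernel of bandwidth $h_0$ with vanishing moments of orders $1$ through $\lceil s\rceil$. At evaluation points with $y\ge1/4$, support the unscaled kernel in a small ball around $-e_d$. At the others use a small ball around $e_d$. The graphs are uniformly Lipschitz, so for every evaluation point in $\Omega_{\hat g+\Delta}$ the kernel is supported in $\Omega_g$. Taylor's formula and Bernstein's inequality on a grid give uniform error $O(\varepsilon_n)$ there, outside a negligible event. Select a nearly closest weight $p$ from a countable uniformly dense subset of $\{m\le p\le M,\ \|p\|_{C^s}\le B'\}$. Then
$$\|f-p\|_{L^\infty(\Omega_g)}\lesssim\varepsilon_n.$$

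By (2), $F(\cdot,g)$ has a bounded second derivative in the supremum norm. Its first derivative has density $\Psi_{p,g}=\psi_{p,g}/\int_{\Omega_g}p$. The energy estimate shows that the flattened potentials for $(p,g)$ and $(p,\hat g)$ differ by $O(H^{\beta-1})$ in $H^1$. Both are bounded in $C^{1,\alpha}$, and the two flattening maps differ by $O(\Delta)$. Thus $\Psi_{p,g}$ and $\Psi_{p,\hat g}$ are bounded, and their $L^1$ distance on $\Omega_{\hat g-\Delta}\subset\Omega_g$ is $O(H^\alpha)$. Consequently
$$F(f,g)=F(p,g)+\int_{\Omega_{\hat g-\Delta}}\Psi_{p,\hat g}(f-p)+O(\varepsilon_nH^\alpha+\varepsilon_n^2).$$

A sample mean on a further group estimates the integral with root mean squared error $O(n^{-1/2})$. Choose $s_0\ge L+2$ so large that $h_0\gg\Delta$, the remainder is $O(n^{-1/2})$, and $\varepsilon_n\le H^{D/2}$. Then (13) holds, and Section 4 estimates $F(p,g)$ from the remaining observations with error $\lessapprox n^{-\gamma}$. This proves Theorem 3.
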